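# Admissible Learning-Rate Schedules for Streaming Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a learning-rate schedule for stochastic gradient descent (SGD) can be replaced by a shorter one whose last iterate is at least as good for every spectrum, initial point and noise level. In Slock's model, with a vanishing base learning-rate, we determine the asymptotic length of the shortest such replacement among all nonnegative step-size sequences. No fixed fraction of the steps can be saved if and only if the inverse squared step size is a completely monotone function of the sum of the remaining step sizes. Linear, polynomial and exponential decay pass this test. Warmup-Stable-Decay (WSD) with relative cooldown length $c<1$ and cosine decay fail it, although their savings are at most $0.64\%$ and $2.95\%$. The saving is much larger on spectra that decay at least as fast as Zipf's law. There, the shortest replacement of WSD is a linear decay that uses a fraction $(4-2c)/(2+\log\frac{2-c}{c})$ of the steps, which is $85.8\%$ for $c=0.2$.

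## 1 Introduction

Learning-rate schedules are usually ranked by their worst case over a class of objectives, or by their risk on one prescribed problem. Colomban, Bach and Schaipp (2026) take the second route. They compute the last-iterate risk of SGD exactly in Slock's model, and find that pure linear decay is the best WSD schedule for each power-law problem they consider.

Their conclusion does not depend on the exponents of the power laws, which suggests a question about all problems at once. *Given a schedule, is there a shorter one that is at least as good on every least-squares problem?* If there is, no knowledge of the data can justify the original schedule. If there is not, we call the schedule admissible, borrowing the term from decision theory (Wald, 1950). Slock's model suits this question because it reduces the comparison, without any loss of constants, to two polynomial inequalities.

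**Summary and contributions.** We first show that WSD is strictly dominated at finite horizons (Proposition 3.2). Our main result gives the asymptotic length of the shortest replacement of a general schedule, and constructs this replacement (Theorem 4.2). It characterizes the admissible schedules by complete monotonicity (Corollary 4.3). We then prove that the saving is below $2.95\%$ whenever the reciprocal step size is convex and nondecreasing in time (Theorem 4.4), whereas it can approach $100\%$ otherwise (Proposition 4.5). On a nonparametric class of spectra containing the power laws, we solve the problem in closed form for concave schedules (Theorem 5.1). Finally, the replacements remain valid with minibatches and Gaussian features (Theorem 6.1).

**Setup.** Labels are $y=x^\top\theta_*+\varepsilon$, where $\varepsilon$ is centered, independent of $x$, and has variance $\sigma^2\ge0$. The covariance $H=\mathbb E[xx^\top]$ has finitely or countably many eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, with eigenvectors $q_i$. We normalize $\mathrm{Tr}(H)=1$. A *problem* consists of a spectrum, a noise level, and initial errors $m_{0,i}=(q_i^\top(\theta_0-\theta_*))^2$ with $\sum_i\lambda_im_{0,i}<\infty$.

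**Stochastic gradient descent (SGD).** A *run* of length $n$ is a deterministic sequence $a\in[0,\infty)^n$. We index it backwards, so that $a_1$ is the last step:
$$\theta_{t+1}=\theta_t-a_{n-t}\,x_t(x_t^\top\theta_t-y_t),\qquad t=0,\dots,n-1,$$
with i.i.d. samples. Its risk is $\mathcal R(a):=\frac12\mathbb E[(\theta_n-\theta_*)^\top H(\theta_n-\theta_*)]$.

**Learning-rate schedule.** A *profile* of length $\ell$ is a bounded function $\eta:[0,\ell]\to[0,\infty)$ that is continuous and positive outside a finite set, and nondecreasing near $0$. Given a horizon $T$ and a base learning-rate $\gamma$, it generates the run
$$a^\eta_k:=\gamma\,\eta(k/T),\qquad 1\le k\le\lfloor \ell T\rfloor .$$
The argument $z$ of $\eta$ is the remaining time, so decaying schedules have nondecreasing profiles. WSD is $\eta(z)=\min\{1,z/c\}$, and cosine decay is $\eta(z)=\sin^2(\pi z/2)$. Profiles have length $1$ unless stated otherwise.

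**Notations.** Let $U(z):=\int_0^z\eta$, and call $\tau:=U(\ell)$ the *area* of $\eta$. The function $g:=\eta\circ U^{-1}$ gives the step size in terms of the remaining area. We have $\int_0^\tau du/g(u)=\ell$, and we set
$$\mathcal V_\eta(s):=\int_0^\ell\eta(z)^2e^{-sU(z)}\,dz=\int_0^\tau g(u)e^{-su}\,du. \tag{1}$$
We write $\mathcal K$ for the set of functions $K(u)=\int_{[0,\infty)}e^{-su}\mu(ds)$, with $\mu$ a nonnegative measure, that are finite for all $u>0$. By Bernstein's theorem, these are the completely monotone functions on $(0,\infty)$, meaning that $(-1)^jK^{(j)}\ge0$ for all $j\ge0$.

### 1.1 Slock's Model

The following assumption (Slock, 1993) is in force until Section 6. It covers one-hot features with arbitrary frequencies.

**Assumption 1.1 (Slock's Model).** Up to an independent random sign, $x=q_i$ with probability $\lambda_i$.

## 2 Related Work

**Worst-case schedules.** Linear decay is worst-case optimal for Lipschitz convex objectives (Defazio et al., 2023), and the corresponding bound predicts several empirical features of WSD (Schaipp et al., 2025). Grimmer and Shen (2026) and Condat and Richtárik (2026) obtain exact minimax schedules for smooth convex problems with sufficient noise. These results compare suprema over problems, whereas we require an inequality on each problem.

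**Least squares and optimal schedules.** Pan et al. (2022) design rate-optimal schedules from a known spectrum. For power laws, Bordelon and Mori (2026) and Li et al. (2026) minimize continuous approximations of the risk and obtain polynomial decays; see also Wen et al. (2026). In our notation, a single noise kernel $K$ calls for $g\propto K^{-1/2}$. We reuse this variational calculation and the parametrization by remaining area. To our knowledge, these works do not consider replacements valid for all spectra at once, or characterize the schedules that have none.

**Instance-wise comparisons.** Wu et al. (2025) compare gradient descent, ridge regression and SGD problem by problem, up to constant factors. The differences between the schedules studied here lie inside those factors.

**Mixtures of exponentials.** Our optimality condition over mixing measures follows Kiefer and Wolfowitz (1960) and Lindsay (1983). Deducing a discrete support from analyticity follows Smith (1971). Approximating log-convex functions by positive sums of exponentials goes back to Erdős and Kővári (1956). We prove the version we need, with factor $2$, by an equilibrium argument related to the maximum principle of Ugaheri (1950).

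## 3 Comparison of the Exact Risks

Let $\rho(a,\lambda):=1-2a\lambda+a^2\lambda$. A step of size $a$ maps the mean squared error $m_i$ along $q_i$ to $\rho(a,\lambda_i)m_i+a^2\sigma^2\lambda_i$. Hence (Colomban et al., 2026, Theorem 3.1)
$$\mathcal R(a)=\frac12\sum_i\lambda_im_{0,i}\,B_a(\lambda_i)+\frac{\sigma^2}{2}\sum_i\lambda_i^2\,V_a(\lambda_i), \tag{2}$$
where
$$B_a(\lambda):=\prod_{k}\rho(a_k,\lambda),\qquad V_a(\lambda):=\sum_{k}a_k^2\prod_{j<k}\rho(a_j,\lambda).$$

We say that $a'$ *dominates* $a$ if $\mathcal R(a')\le\mathcal R(a)$ for every problem. Let $n^*(a)$ be the smallest length of a run dominating $a$. The competing runs need not be monotone or stable.

**Lemma 3.1.** *The run $a'$ dominates $a$ if and only if $B_{a'}\le B_a$ and $V_{a'}\le V_a$ on $[0,1]$.*

This already rules out schedules that combine a plateau with a cooldown.

**Proposition 3.2.** *Let $a\in(0,1)^n$ satisfy $a_k=a_{k+1}$ and $a_j<\min\{a_k,1-a_k\}$ for some $j,k$. Then some run $a'$ of length $n$ has $B_{a'}<B_a$ and $V_{a'}<V_a$ on $(0,1]$. This applies to WSD whenever $1<cT\le T-1$ and $\gamma(1+\frac1{cT})<1$.*

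All proofs are in Appendix A.

## 4 Asymptotic Analysis

We now measure how many steps can be saved, in the following regime. It includes all the tuned learning-rates of Colomban et al. (2026).

**Assumption 4.1.** The base learning-rate $\gamma=\gamma_T$ satisfies $\gamma\to0$ and $\gamma T\to\infty$.

### 4.1 Shortest Replacement

Define the *efficiency* of a profile by
$$\mathcal E(\eta):=1-\inf_{K\in\mathcal K}\int_0^1\Big(1-\eta(z)\sqrt{K(U(z))}\Big)^2dz. \tag{3}$$
To absorb discretization errors, we stretch a profile $\xi$ into $S_\kappa\xi(z):=\kappa^{-5}\xi(z/\kappa^7)$. This multiplies its length by $\kappa^7$, where $\kappa>1$ can be arbitrarily close to $1$.

**Theorem 4.2.** *Let $\eta$ be a profile, and let Assumption 4.1 hold.*

1. *The infimum in (3) is attained at a unique $K^*\in\mathcal K$, which is positive. The relation*
$$\eta^*\Big(\int_0^u\sqrt{K^*}\Big)=K^*(u)^{-1/2},\qquad 0<u\le\tau, \tag{4}$$
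*defines a nondecreasing profile $\eta^*$ of length $\mathcal E(\eta)$ and area $\tau$.*
2. *For every $\kappa>1$ and all large $T$, the run generated by $S_\kappa\eta^*$ dominates $a^\eta$.*
3. *This length is optimal:*
$$n^*(a^\eta)\sim\mathcal E(\eta)\,T,\qquad T\to\infty.$$
4. *If $\mathcal E(\eta)<1$, then $K^*$ is a sum of exponentials whose rates have no finite accumulation point.*

Item 2 is an inequality between exact risks, and its threshold on $T$ does not depend on the problem.

To interpret the theorem, fix a spectrum. In the limit, the bias depends only on the area, and the variance is proportional to $\int gK$ with $K(u)=\sum_i\lambda_i^2e^{-2\gamma T\lambda_iu}$. Since the length is $\int 1/g$, the best profile for this spectrum has $g\propto K^{-1/2}$. Formula (3) selects the kernel for which $\eta$ is closest to optimal. The profile designed for this one kernel is then at least as good as $\eta$ for all the others.

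### 4.2 Admissible Schedules

We call $\eta$ *admissible* if $n^*(a^\eta)\sim T$.

**Corollary 4.3 (Complete Class).** *Under Assumption 4.1, a profile is admissible if and only if $g^{-2}$ agrees almost everywhere on $(0,\tau)$ with an element of $\mathcal K$. In particular, every replacement $\eta^*$, rescaled to length $1$, is admissible.*

Nonzero elements of $\mathcal K$ are analytic and log-convex, and their derivative is negative unless they are constant. Moreover,
$$(\log g^{-2})'(U(z))=2\,(1/\eta)'(z). \tag{5}$$
Up to finitely many values, an admissible profile is therefore analytic and nondecreasing, has a convex reciprocal, and is either constant or satisfies $\eta'(1)>0$. Table 1 applies these observations.

| Schedule | Admissible | $g^{-2}(u)$ up to a factor, or obstruction |
|---|---|---|
| Constant | yes | $1$ |
| Linear, $z$ | yes | $1/u$ |
| Polynomial, $z^p$ | yes | $u^{-2p/(1+p)}$ |
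| Linear to a floor, $1+pz$ | yes | $(1+2pu)^{-1}$ |
| Exponential, $e^{pz}$ | yes | $(1+pu)^{-2}$ |
| Inverse time, $(1-pz)^{-1}$, $p<1$ | yes | $e^{-2pu}$ |
| WSD with $c<1$; step decay | no | not analytic |
| Cosine | no | $\eta'(1)=0$ |
| Inverse square root, $(1-pz)^{-1/2}$, $p<1$ | no | $1/\eta$ not convex |
| Warmup; warm restarts | no | not nondecreasing |

*Table 1: Admissibility of common schedules, with $p>0$.*

### 4.3 Size of the Saving

Complete monotonicity constrains derivatives of all orders, but the first two already come close to deciding the matter.

**Theorem 4.4.** *If $\eta$ is nondecreasing and $1/\eta$ is convex on $(0,1)$, then*
$$\mathcal E(\eta)\ge12\sqrt2-16>0.9705 .$$
*This covers cosine decay. For WSD with any $c\in(0,1)$, we have $0.9936\le\mathcal E(\eta)<1$.*

Outside this class, the saving can be large.

**Proposition 4.5.**

1. *Let $\eta_N(z):=\eta(Nz-\lfloor Nz\rfloor)$ consist of $N$ cycles of a profile $\eta$. Then $\mathcal E(\eta_N)\to\tau^2/\int_0^1\eta^2$ as $N\to\infty$. For cosine with warm restarts, the limit is $2/3$.*
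2. *The efficiency of the inverse square root profile $(1+\delta-z)^{-1/2}$ tends to $0$ as $\delta\downarrow0$.*

## 5 Optimal Replacement under Zipf Decay

By Theorem 4.4, any substantial improvement on WSD must use information about the spectrum. A monotonicity condition turns out to be enough. For $L\in(0,1)$, let $\mathcal Z_L$ be the class of problems such that
$$i\mapsto i\lambda_i\ \text{ is nonincreasing},\qquad \lambda_1\ge L,$$
with arbitrary initial errors and noise level. Finite spectra are padded with zeros. Every power law $\lambda_i\propto i^{-\alpha}$ with $\alpha>1$, truncated or not, belongs to some $\mathcal Z_L$. Let $n^*_L(a)$ be the smallest length of a run whose risk is at most $\mathcal R(a)$ on every problem of $\mathcal Z_L$.

**Theorem 5.1.** *Let $\eta$ be a concave Lipschitz profile with $\eta(0)=0$, and set $J:=\int_0^1\eta^2/U$. Under Assumption 4.1,*
$$n_L^*(a^\eta)\sim\frac{4\tau}{J}\,T .$$
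*Linear decay attains this length. Precisely, let $\xi(z):=J^2z/(8\tau)$ on $[0,4\tau/J]$. For every $\kappa>1$ and all large $T$, the run generated by $S_\kappa\xi$ has risk at most $\mathcal R(a^\eta)$ throughout $\mathcal Z_L$.*

The theorem covers WSD with or without a linear warmup. Without warmup, $\tau=1-c/2$ and $J=2+\log\frac{2-c}{c}$, so
$$\frac{n^*_L(a^\eta)}{T}\longrightarrow\frac{4-2c}{2+\log\frac{2-c}{c}} . \tag{6}$$
The replacement starts at step size $J\gamma/2$. For $c=0.2$, it starts at $2.10\,\gamma$ and uses $85.8\%$ of the steps. For $c=0.1$, it starts at $2.47\,\gamma$ and uses $76.9\%$.

Colomban et al. (2026, Corollary 5.2) compare linear decay with WSD after tuning both on a given power-law problem. In Theorem 5.1, one linear decay serves the whole class, no source condition is needed, and no other step-size sequence is asymptotically shorter.

**Relation to the convex bound.** After summation by parts, the tuned bound of Schaipp et al. (2025) is asymptotically $DG\sqrt{J/(\tau T)}$, where $D$ is the initial distance and $G$ bounds the gradients. Linear decay has $J/\tau=4$, so it reaches the same bound in $4\tau T/J$ steps. The saving suggested by comparing two upper bounds is thus exactly the saving that can be guaranteed on every problem of $\mathcal Z_L$. The limiting kernel in our lower bound is $1/u$, which is also close to the kernel that Wang et al. (2026) fit to language-model training curves.

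## 6 Analysis with a Minibatch and Other Features

**Theorem 6.1.** *Let Assumption 4.1 hold.*

1. *In Slock's model, Theorems 4.2 and 5.1 hold unchanged for every fixed batch size $b$. The replacements, and the horizon from which they are valid, do not depend on $b$.*
2. *Let $b=1$, and replace Assumption 1.1 by*
$$\mathbb E[(x^\top q)^2(x^\top q')^2]\le\chi\,(q^\top Hq)(q'^\top Hq')\quad\text{for all }q,q',$$
*which holds with $\chi=3$ for Gaussian features. On each fixed problem with $\sigma>0$, the replacement of Theorem 4.2 has risk at most $\mathcal R(a^\eta)$ for all large $T$. So does the replacement of Theorem 5.1 if $i\lambda_i$ is nonincreasing.*

## 7 Limitations

Admissibility here excludes saving a fixed fraction of the steps, but not saving $o(T)$ steps. Except in Proposition 3.2, the base learning-rate vanishes, so the stabilizing role of warmup is invisible. We compare deterministic schedules at one horizon, and give WSD no credit for reusing its plateau across horizons. Over all spectra, we bound the efficiencies of WSD and cosine but do not evaluate them exactly. For general features, we prove that the replacements work beyond a problem-dependent horizon, and do not claim that they are shortest.

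## 8 Conclusion

A schedule can be shortened by a fixed fraction, at no cost on any problem, exactly when its inverse squared step size fails to be completely monotone in the remaining area. For WSD with a $20\%$ cooldown, the guaranteed saving is positive but at most $0.64\%$ over all spectra. It equals $14.2\%$ under Zipf decay, where linear decay attains it. Characterizing admissibility at a non-vanishing base learning-rate remains open.

# Appendix

## A Proofs

Throughout, $s:=2\gamma T\lambda$ and $s_i:=2\gamma T\lambda_i$.

The cone $\mathcal K$ is closed under finite pointwise limits (Schilling et al., 2012, Corollary 1.6), and its elements are nonincreasing. Helly's selection theorem therefore gives the following compactness property.

**(C)** *A sequence in $\mathcal K$ that is bounded at each point of $(0,\tau)$ has a subsequence converging pointwise on $(0,\infty)$ to an element of $\mathcal K$.*

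### A.1 Finite Horizon (Lemma 3.1 and Proposition 3.2)

*Proof of Lemma 3.1.* Sufficiency follows from (2). Conversely, let $\lambda\in(0,1)$, and take the spectrum made of $\lambda$ and $d$ copies of $(1-\lambda)/d$. With $\sigma=0$ and an initial error only along the eigenvector of $\lambda$, we get $B_{a'}(\lambda)\le B_a(\lambda)$. With $m_0=0$ and $\sigma=1$, the other eigenvalues contribute $O(1/d)$ to (2). Letting $d\to\infty$ gives $V_{a'}(\lambda)\le V_a(\lambda)$. The endpoints follow by continuity. ∎

*Proof of Proposition 3.2.* Use the coordinates $\nu_l:=a_l(2-a_l)\in(0,1)$, with canonical basis $(e_l)$. Then $\rho(a_l,\lambda)=1-\nu_l\lambda$, $1-\nu_l=(1-a_l)^2$, and $d(a_l^2)/d\nu_l=a_l/(1-a_l)$.

Along $d:=e_{k+1}-e_k$, the product $(1-\nu_k\lambda)(1-\nu_{k+1}\lambda)$ is stationary. Hence $\partial_dB_a=0$, and only the terms $k$ and $k+1$ of $V_a$ contribute to
$$\partial_dV_a(\lambda)=-\frac{\lambda a_k^2}{1-a_k}\prod_{l<k}(1-\nu_l\lambda).$$
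This vanishes at $\lambda=0$ and is negative on $(0,1]$.

Along $d':=(1+\delta)(1-\nu_j)e_j-(1-\nu_k)e_k$, with $\delta>0$,
$$\partial_{d'}\frac{\log B_a(\lambda)}{\lambda}=\frac{1-\nu_k}{1-\nu_k\lambda}-(1+\delta)\frac{1-\nu_j}{1-\nu_j\lambda},\qquad \partial_{d'}V_a(0)=(1+\delta)a_j(1-a_j)-a_k(1-a_k).$$
The first expression is negative on $[0,1]$, because $\nu_j<\nu_k$ and $(1-\nu)/(1-\nu\lambda)$ is nonincreasing in $\nu$. The second is negative for small $\delta$.

For large $M$, both $\lambda^{-1}\log B_a$ and $V_a$ therefore have a negative derivative along $d'+Md$ on all of $[0,1]$. Both extend smoothly in $(\nu,\lambda)$ to $\lambda=0$. By compactness, a small move in this direction decreases both everywhere. For WSD, take $j=1$ and $k=T-1$. ∎

### A.2 From Profiles to Runs

The next lemma uses only the bounds
$$(1-a\lambda)^2\le\rho(a,\lambda)\le1-2a\lambda+a^2\lambda, \tag{7}$$
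and holds uniformly over all functions $\rho$ satisfying them.

**Lemma A.1.** *Let $\eta$ be a profile of any length, $a=a^\eta$ and $\kappa>1$. Under Assumption 4.1, for large $T$ and all $\lambda\in[0,1]$,*
$$e^{-\kappa s\tau}\le B_a(\lambda)\le e^{-s\tau/\kappa},\qquad \kappa^{-1}\mathcal V_\eta(\kappa s)\le\frac{V_a(\lambda)}{\gamma^2T}\le\kappa\,\mathcal V_\eta(s/\kappa).$$

*Proof.* Since $\max_ka_k\to0$, (7) gives, for large $T$,
$$e^{-2a_k\lambda\sqrt\kappa}\le\rho(a_k,\lambda)\le e^{-2a_k\lambda/\sqrt\kappa}.$$
Let $U_k:=T^{-1}\sum_{j\le k}\eta(j/T)$. Riemann integrability gives $\max_k|U_k-U(k/T)|\to0$, which proves the bounds on $B_a$. Moreover, $V_a/(\gamma^2T)$ lies between $\mathcal V^T(\kappa s)$ and $\mathcal V^T(s/\kappa)$, where
$$\mathcal V^T(s):=\frac1T\sum_k\eta(k/T)^2e^{-sU_{k-1}}.$$
It suffices to prove $\mathcal V^T(s_T)\sim\mathcal V_\eta(s_T)$ for every sequence $0\le s_T=o(T)$. By passing to subsequences, we may assume that $s_T$ converges in $[0,\infty]$. If the limit is finite, the claim is the convergence of Riemann sums.

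Suppose $s_T\to\infty$. Let $\eta$ be nondecreasing on $[0,z_0]$, and set $k_0:=\lfloor z_0T\rfloor-1$. Then $\mathcal V_\eta(s)\ge Ce^{-sU(z_0/2)}$ for some $C>0$. The terms $k>k_0$ of the sum, and the part $z>k_0/T$ of the integral (1), are $O(e^{-sU(3z_0/4)})$, hence negligible.

For $k\le k_0$, monotonicity gives $U(\frac{k-1}T)\le U_{k-1}\le U(\frac kT)$. Up to a uniform factor $e^{O(s_T/T)}\to1$, the $k$-th term thus lies between the integrals of $\eta^2e^{-s_TU}$ over $[\frac{k-1}T,\frac kT]$ and over $[\frac kT,\frac{k+1}T]$. Summing over $k$ concludes. ∎

Let $\xi$ and $\eta$ have the same area $\tau$. The profile $S_\kappa\xi$ has area $\kappa^2\tau$, and $\mathcal V_{S_\kappa\xi}(s)=\kappa^{-3}\mathcal V_\xi(\kappa^2s)$. For $a=a^\eta$ and $a'=a^{S_\kappa\xi}$, Lemma A.1 gives, for large $T$ and all $\lambda\in[0,1]$,
$$B_{a'}(\lambda)\le e^{-\kappa s\tau}\le B_a(\lambda),\qquad \frac{V_{a'}(\lambda)}{\gamma^2T}\le\frac{\mathcal V_\xi(\kappa s)}{\kappa^{2}},\qquad \frac{V_a(\lambda)}{\gamma^2T}\ge\frac{\mathcal V_\eta(\kappa s)}{\kappa}. \tag{8}$$

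Our lower bounds rest on an inequality valid for arbitrary runs.

**Lemma A.2.** *Let $a'$ be a run of length $n$, and set $\tau':=\sum_ka'_k/(\gamma T)$. Then $B_{a'}(\lambda)\ge e^{-s\tau'}$ for $\lambda\le1/2$. If $K$ is the Laplace transform of a finite measure $\mu$ on $[0,\gamma T]$, then*
$$\Big(\int_0^{\tau'}\sqrt K\Big)^2\le\frac nT\int\frac{V_{a'}(s/(2\gamma T))}{\gamma^2T}\,\mu(ds).$$

*Proof.* For $\lambda\le1/2$ and every $a\ge0$,
$$\rho(a,\lambda)\ge1-2a\lambda+2a^2\lambda^2\ge e^{-2a\lambda}. \tag{9}$$
This proves the first claim. Set $\delta_k:=a'_k/(\gamma T)$ and $u_k:=\delta_1+\dots+\delta_k$. By (9), the right-hand side of the second claim is at least
$$n\sum_k\delta_k^2K(u_{k-1})\ge\Big(\sum_k\delta_k\sqrt{K(u_{k-1})}\Big)^2\ge\Big(\int_0^{\tau'}\sqrt K\Big)^2,$$
where we used the Cauchy–Schwarz inequality and the monotonicity of $K$. ∎

### A.3 Shortest Replacement (Theorem 4.2 and Corollary 4.3)

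**Item 1.** Let $\Psi(K)$ be the integral in (3). It is finite exactly when $\int_0^\tau gK<\infty$, and then
$$\Psi(K)=1-2\int_0^\tau\sqrt K+\int_0^\tau gK .$$
Small positive constants have $\Psi<1=\Psi(0)$. If $\Psi(K)\le1$, the triangle inequality in $L^2$ gives $\int_0^\tau gK\le4$, so that $K(u)\le4/\int_0^ug$. By (C) and Fatou's lemma, a minimizer $K^*$ exists. It is nonzero, hence positive. It is unique by strict convexity of $\Psi$ and analytic continuation.

The derivative of $t\mapsto\Psi(tK^*)$ vanishes at $t=1$, which gives
$$\int_0^\tau\sqrt{K^*}=\int_0^\tau gK^*=\mathcal E(\eta). \tag{10}$$
Thus (4), extended by continuity at $0$, defines a bounded nondecreasing profile of length $\mathcal E(\eta)$. Its integral from $0$ to $\int_0^u\sqrt{K^*}$ equals $u$. Its area is therefore $\tau$, and
$$\mathcal V_{\eta^*}(s)=\int_0^\tau (K^*)^{-1/2}e^{-su}\,du.$$

**Item 2.** For $s,t\ge0$, the function $K^*+te^{-su}$ belongs to $\mathcal K$. Since $K^*\ge K^*(\tau)>0$ on $(0,\tau]$, we can differentiate $\Psi$ under the integral at $t=0^+$. Minimality gives
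$$\Delta(s):=\int_0^\tau\big(g-(K^*)^{-1/2}\big)e^{-su}\,du=\mathcal V_\eta(s)-\mathcal V_{\eta^*}(s)\ge0 .$$
By (8) with $\xi=\eta^*$, we obtain $B_{a'}\le B_a$ and $V_{a'}\le\kappa^{-1}V_a$ on $[0,1]$. Lemma 3.1 concludes.

**Item 3.** Item 2 gives $\limsup n^*(a^\eta)/T\le\mathcal E(\eta)$.

Conversely, let $a'$ dominate $a^\eta$ and have length $n=n^*(a^\eta)$. Fix $\kappa>1$. Comparing biases through Lemmas 3.1, A.1 and A.2 gives $\tau'\ge\tau/\kappa$ for large $T$. Let $\mu^*$ represent $K^*$, and let $K_R$ be the Laplace transform of its restriction to $[0,R]$, which is a finite measure. The same lemmas give, for large $T$,
$$\Big(\int_0^{\tau/\kappa}\sqrt{K_R}\Big)^2\le\frac nT\,\kappa\int_{[0,R]}\mathcal V_\eta(s/\kappa)\,\mu^*(ds).$$
Let $T\to\infty$, then $\kappa\downarrow1$, then $R\to\infty$. Since $\int\mathcal V_\eta\,d\mu^*=\int_0^\tau gK^*$, identity (10) yields $\mathcal E(\eta)^2\le\mathcal E(\eta)\liminf n/T$.

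**Item 4.** By (10), $\int\Delta\,d\mu^*=0$, so $\mu^*$ is carried by the zeros of $\Delta$. This function is entire. If it vanished identically, injectivity of the Laplace transform would give $g=(K^*)^{-1/2}$ almost everywhere, hence $\mathcal E(\eta)=1$. Otherwise, its zeros have no finite accumulation point. ∎

*Proof of Corollary 4.3.* By items 1 and 3, admissibility is equivalent to $\Psi(K)=0$ for some $K\in\mathcal K$, that is, to $g^{-2}=K$ almost everywhere. For the rescaled profile $z\mapsto\eta^*(\mathcal E(\eta)z)$, the function $g^{-2}$ is $u\mapsto K^*(\mathcal E(\eta)u)$, which belongs to $\mathcal K$. ∎

### A.4 Size of the Saving (Theorem 4.4 and Proposition 4.5)

**Lemma A.3.** *If $f:(0,\tau)\to\mathbb R$ is convex and nonincreasing, there is $K\in\mathcal K$ such that $e^f\le K\le2e^f$ on $(0,\tau)$.*

*Proof.* Take points $u_1<\dots<u_N$ in $(0,\tau)$. Let $f_j$ be a supporting line of $f$ at $u_j$, and set $A_j:=e^{f_j-f}$. By convexity, $A_j$ is nondecreasing to the left of $u_j$ and nonincreasing to its right.

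Consider the symmetric two-player game in which playing $i$ against $j$ costs $A_j(u_i)>0$. Every finite symmetric game has a symmetric mixed equilibrium (Nash, 1951, Theorem 2). Dividing this equilibrium by its expected cost gives weights $\omega_j\ge0$ such that $F:=\sum_j\omega_jA_j$ satisfies
$$F(u_i)\ge1\ \text{ for all }i,\qquad F(u_i)=1\ \text{ whenever }\omega_i>0 .$$

Fix $u\in(0,\tau)$, and consider the indices with $\omega_j>0$ and $u_j\le u$. If there are any, let $i$ be the largest. Their total contribution to $F(u)$ is at most their contribution to $F(u_i)=1$. Symmetrically, the indices with $u_j>u$ contribute at most $1$. Hence $F\le2$ on $(0,\tau)$.

The lines $f_j$ have nonpositive slopes, so $e^fF=\sum_j\omega_je^{f_j}$ belongs to $\mathcal K$. Apply (C) along nested grids with dense union. The limit $K$ is at most $2e^f$ everywhere and at least $e^f$ on a dense set. Continuity concludes. ∎

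*Proof of Theorem 4.4.* By (5), read with right derivatives, $f=\log g^{-2}$ is convex and nonincreasing. Lemma A.3 gives $K\in\mathcal K$ with $1\le g\sqrt K\le\sqrt2$. After multiplying $K$ by $4/(1+\sqrt2)^2$, we have $|1-g\sqrt K|\le3-2\sqrt2$. Hence
$$1-\mathcal E(\eta)\le(3-2\sqrt2)^2=17-12\sqrt2.$$

For WSD, set $t:=2u/c$, so that $g^2=\min\{t,1\}$. The function $K=1+e^{-2t}/t=1+\int_2^\infty e^{-rt}dr$ belongs to $\mathcal K$. The product $g^2K$ equals $t+e^{-2t}$ for $t\le1$, and $1+e^{-2t}/t$ for $t\ge1$. It therefore lies in
$$\Big[\tfrac{1+\log2}{2},\,1+e^{-2}\Big]\subset[0.92^2,\,1.08^2],$$
which gives $1-\mathcal E(\eta)\le0.08^2$. Finally, $g^{-2}$ is constant on an interval without being constant, so Corollary 4.3 gives $\mathcal E(\eta)<1$. ∎

*Proof of Proposition 4.5.* **Item 1.** Let $Q:=\int_0^1\eta^2$ and $\mathcal E_N:=\mathcal E(\eta_N)$. Constant kernels give $\mathcal E_N\ge\tau^2/Q$.

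Let $g_N$ and $K^*$ be associated with $\eta_N$. On each interval $I_j=[j\tau/N,(j+1)\tau/N]$, we have $\int_{I_j}g_N=Q/N$ and $\int_{I_j}1/g_N=1/N$. Since $K^*$ is nonincreasing,
$$\int_{I_j}g_NK^*\ge\frac Q\tau\int_{I_{j+1}}K^*.$$
With (10), this gives $\int_{\tau/N}^\tau K^*\le\tau\mathcal E_N/Q$. Applying the Cauchy–Schwarz inequality on $I_0$ and on its complement,
$$\mathcal E_N=\int_0^\tau\sqrt{K^*}\le\sqrt{\mathcal E_N/N}+\tau\sqrt{\mathcal E_N/Q}.$$
The limit follows. For cosine, $\tau=1/2$ and $Q=3/8$.

**Item 2.** For $\delta\le1$, we have $1/2\le\tau\le2$, $g\ge1/\sqrt2$ and $\int_0^\tau g=\log(1+1/\delta)$. Since $\int_0^\tau gK^*\le1$,
$$K^*(2)\le\frac1{\log(1+1/\delta)},\qquad K^*(u)\le\frac{\sqrt2}{\min\{u,1/2\}} .$$
Log-convexity on $[u/2,2]$ then shows that $K^*(u)\to0$ as $\delta\downarrow0$, for each $u\in(0,2)$. By (10) and dominated convergence, $\mathcal E\le\int_0^2\sqrt{K^*}\to0$. ∎

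### A.5 Zipf Decay (Theorem 5.1)

Define
$$w(v):=v^2\int_0^1\sqrt t\,e^{-vt}\,dt=\sqrt v\int_0^v\sqrt t\,e^{-t}\,dt .$$
This function increases to infinity. It satisfies $w(v)\le\min\{v^2,\sqrt v\}$, and $w'(v)\sim\Gamma(3/2)/(2\sqrt v)$ as $v\to\infty$.

**Lemma A.4.** *For each $p\in(0,1]$, there is a constant $C_p$ with the following property. If $v_i\ge0$ and $iv_i$ is nonincreasing, then $W(p):=\sum_iw(pv_i)$ satisfies*
$$W(p)\ge p\,W(1)-C_p\sqrt{1+W(1)} .$$

*Proof.* The sums converge because $v_i\le v_1/i$. Let $p<1$ and $D(v):=w(pv)-pw(v)$. The equivalent of $w'$ shows that $D$ is increasing on some interval $[v_*,\infty)$, where $v_*>0$ depends only on $p$.

Let $m$ be the number of terms $v_i\ge v_*$, so that $m\le W(1)/w(v_*)$. Set
$$\tilde v_i:=\frac{\max\{mv_*,\,(m+1)v_{m+1}\}}{i}\ \text{ for } i\le m,\qquad \tilde v_i:=v_i\ \text{ for } i>m .$$
Then $i\tilde v_i$ is nonincreasing and $\tilde v_1\le(m+1)v_*$. Also $v_*\le\tilde v_i\le v_i$ for $i\le m$, so $\sum_iD(v_i)\ge\sum_iD(\tilde v_i)$.

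For $t\ge i/p$, we have $\tilde v_{\lceil t\rceil}\le i\tilde v_i/\lceil t\rceil\le p\tilde v_i$. Integrating over $[i/p,(i+1)/p]$ and summing over $i$,
$$\sum_iw(p\tilde v_i)\ge p\int_{1/p}^\infty w(\tilde v_{\lceil t\rceil})\,dt\ge p\sum_iw(\tilde v_i)-w(\tilde v_1).$$
Hence $\sum_iD(v_i)\ge-\sqrt{(m+1)v_*}$, which proves the lemma. ∎

*Proof of Theorem 5.1.* **Upper bound.** Concavity gives $\eta(z)^2=2\int_0^z\eta\eta'\ge2\eta'(z)U(z)$ almost everywhere. Thus $\eta^2/U$ is nonincreasing, and so is $g(u)/\sqrt u$. The same identity and the Lipschitz condition give $g(u)\le C\sqrt u$. In particular, $J=\int_0^\tau g(u)\,du/u$ is finite.

Writing $g(u)/\sqrt u$ as a mixture of indicators, we obtain a nonnegative measure $\pi$ on $(0,1]$ such that
$$g(u)=\int\sqrt{\frac{u}{p\tau}}\;\mathbf 1_{u\le p\tau}\,\pi(dp).$$
Integrating against $du/u$ shows that $\pi$ has mass $J/2$. The linear profile $\xi$ has area $\tau$, and corresponds to placing all this mass at $p=1$. Therefore
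$$s^2\mathcal V_\eta(s)=\int\frac{w(p\tau s)}{p\tau}\,\pi(dp),\qquad s^2\mathcal V_\xi(s)=\frac J2\,\frac{w(\tau s)}{\tau}.$$
For a spectrum of $\mathcal Z_L$, take $v_i:=\kappa\tau s_i$ in Lemma A.4. Then
$$\frac{\sum_i\lambda_i^2\mathcal V_\eta(\kappa s_i)}{\sum_i\lambda_i^2\mathcal V_\xi(\kappa s_i)}=\frac2J\int\frac{W(p)}{p\,W(1)}\,\pi(dp).$$
Uniformly over $\mathcal Z_L$, we have $W(1)\ge w(2\kappa\tau\gamma TL)\to\infty$. By Lemma A.4 and Fatou's lemma, the ratio has lower limit at least $1$ along any sequence of such spectra. For large $T$, it is thus at least $\kappa^{-1/2}$ on the whole class. With (8), we obtain
$$B_{a'}\le B_a,\qquad\sum_i\lambda_i^2V_{a'}(\lambda_i)\le\kappa^{-1/2}\sum_i\lambda_i^2V_a(\lambda_i), \tag{11}$$
and (2) concludes.

**Lower bound.** Fix $\alpha\in(1,2)$. Take $\lambda_i=Ai^{-\alpha}$ for $i\ge2$ and $\lambda_1=1-\sum_{i\ge2}\lambda_i$. For small $A>0$, this spectrum belongs to $\mathcal Z_L$. Let $a'$ have length $n=n_L^*(a^\eta)$ and be at least as good as $a^\eta$ on $\mathcal Z_L$. Fix $\kappa>1$.

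First take $\sigma=0$, with an initial error along $q_2$ only. Lemmas A.1 and A.2 give $\tau'\ge\tau/\kappa$ for large $T$.

Next take $m_0=0$ and $\sigma=1$. Set $h:=(2A\gamma T)^{-1/\alpha}\to0$, so that $s_i=(ih)^{-\alpha}$ for $i\ge2$. Let $K_T(u):=h\sum_{i\ge2}s_i^2e^{-s_iu}$. The same two lemmas give
$$\Big(\int_0^{\tau/\kappa}\sqrt{K_T}\Big)^2\le\frac nT\,\kappa h\sum_{i\ge1}s_i^2\,\mathcal V_\eta(s_i/\kappa). \tag{12}$$

Let $F$ be continuous with $0\le F(s)\le C\min\{s^2,\sqrt s\}$. Since $\alpha<2$, we have $hF(s_1)\to0$, and dominated convergence gives
$$h\sum_{i\ge2}F(s_i)\longrightarrow\int_0^\infty F(t^{-\alpha})\,dt=\frac1\alpha\int_0^\infty F(s)s^{-1-1/\alpha}\,ds .$$
Set $C_\alpha:=\Gamma(2-1/\alpha)/\alpha$. The choice $F(s)=s^2e^{-su}$ gives $K_T(u)\to C_\alpha u^{1/\alpha-2}$. The choice $F(s)=s^2\mathcal V_\eta(s/\kappa)$, which is allowed because $g\le C\sqrt u$, gives
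$$h\sum_{i\ge1}s_i^2\,\mathcal V_\eta(s_i/\kappa)\longrightarrow\kappa^{2-1/\alpha}C_\alpha\int_0^\tau g(u)u^{1/\alpha-2}\,du.$$
Applying Fatou's lemma in (12) and letting $\kappa\downarrow1$,
$$\liminf_{T\to\infty}\frac nT\ge\frac{\big(\int_0^\tau u^{1/(2\alpha)-1}\,du\big)^2}{\int_0^\tau g(u)u^{1/\alpha-2}\,du}.$$
As $\alpha\downarrow1$, the right-hand side tends to $4\tau/J$ by dominated convergence. ∎

### A.6 Minibatches and Other Features (Theorem 6.1)

**Item 1.** With batch size $b$, formula (2) holds with $\sigma^2/b$ in place of $\sigma^2$ and with
$$\rho(a,\lambda)=1-2a\lambda+a^2\lambda\,\frac{1+(b-1)\lambda}{b}$$
(Colomban et al., 2026, Appendix B). This function satisfies (7), so Lemma A.1 and both constructions hold uniformly in $b$. Inequality (9) holds for $\lambda\le1/(b+1)$. Both lower bounds apply it only to eigenvalues that can be chosen in this range, so they are unchanged.

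**Item 2.** Let $r$ be the current risk, and $m_i$ the current mean squared error along $q_i$. Jensen's inequality and the moment condition give
$$\lambda_i^2m_i\le\mathbb E\big[(x^\top q_i)^2(x^\top(\theta-\theta_*))^2\big]\le2\chi\lambda_ir .$$
After a step of size $a$, the new error $m_i^+$ therefore satisfies
$$0\le m_i^+-(1-a\lambda_i)^2m_i-a^2\sigma^2\lambda_i\le2\chi a^2\lambda_ir. \tag{13}$$

Let $\bar{\mathcal B}$ and $\bar{\mathcal V}$ denote the two terms of (2) computed with $\rho=(1-a\lambda)^2$, which satisfies (7). Write $a=a^\eta$, and let $a'$ be either replacement, of length $n$. Both constructions yield (11), so for large $T$,
$$\bar{\mathcal B}(a')\le\bar{\mathcal B}(a),\qquad \bar{\mathcal V}(a')\le\kappa^{-1/2}\bar{\mathcal V}(a).$$
Unrolling (13) gives $\mathcal R(a)\ge\bar{\mathcal B}(a)+\bar{\mathcal V}(a)$ and
$$\mathcal R(a')\le\bar{\mathcal B}(a')+\frac12\sum_k(\sigma^2+2\chi r_k)\,a_k'^2\,\Xi_k,\qquad\Xi_k:=\sum_i\lambda_i^2\prod_{j<k}(1-a'_j\lambda_i)^2, \tag{14}$$
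where $r_k$ is the risk just before the step $a'_k$.

Let $\bar a:=\max_ka'_k\to0$. Since $a'_k\lambda_i\le1-(1-a'_k\lambda_i)^2$, telescoping gives $\sum_ka_k'^2\Xi_k\le\bar a$. Applying this bound and (14) to each initial segment of training,
$$r_k\le\frac12\sum_i\lambda_im_{0,i}\exp\Big(-2\lambda_i\sum_{j>k}a'_j\Big)+\frac{\bar a}2\Big(\sigma^2+2\chi\max_jr_j\Big).$$
Hence $\max_kr_k$ is bounded. For fixed $\delta\in(0,1/2)$, we have $\sum_{j>(1-\delta)n}a'_j\to\infty$. Dominated convergence then gives $\max_{k\le(1-\delta)n}r_k\to0$.

Since $\Xi_k$ is nonincreasing, the indices $k>(1-\delta)n$ carry a fraction of $\sum_ka_k'^2\Xi_k$ that is at most
$$\frac{\sum_{k>(1-\delta)n}a_k'^2}{\sum_{k\le(1-\delta)n}a_k'^2}\le C\delta+o(1),$$
where $C$ depends only on the profile. Letting $T\to\infty$ and then $\delta\to0$ in (14), and using $\sigma>0$, we obtain
$$\mathcal R(a')\le\bar{\mathcal B}(a')+(1+o(1))\,\bar{\mathcal V}(a').$$
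For large $T$, this is at most $\bar{\mathcal B}(a)+\bar{\mathcal V}(a)\le\mathcal R(a)$. ∎
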